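\documentclass[aps,prl,reprint,nofootinbib]{revtex4-2}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,microtype}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cx}{\le_{\rm cx}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cV}{\mathcal V}
\newcommand{\cR}{\mathcal R}

\begin{document}

\title{Universal Level Statistics in Random Matrices Induced by Tensor Optimization at Positive Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Gaussian tensor defines a Gibbs measure on subsets of its indices, and contracting the tensor along a sampled subset produces a random matrix. We study the microscopic spectrum of this matrix for the maximum-average subtensor problem at fixed density. For every tensor order $p\ge3$ and every fixed positive temperature, we prove that the bulk has the statistics of the Gaussian orthogonal ensemble at each energy, and that both edges are Tracy--Widom once row and column means are removed. Nothing is assumed about replica symmetry breaking. The mechanism is that thermal noise gives the matrix an independent Gaussian component of order one, up to a small error in total variation. For $p\ge2$ and down to the ground state, we prove that at most one eigenvalue leaves the bulk on each side and that bulk universality holds after averaging over the energy.
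\end{abstract}
\maketitle

The strongest predictions of random matrix theory concern individual eigenvalues. The density of states varies from model to model, whereas the correlations between neighboring levels and the fluctuations of the extreme ones are expected to depend only on symmetry \cite{Mehta,TW}. Proofs of this universality usually treat matrices with an independent Gaussian component first and then approximate the given ensemble by such matrices \cite{Johansson,EPRSY,ESY}. The approximation requires detailed knowledge of the entries, such as independence or decay of their joint cumulants \cite{EKS,AEKS}.

No such description is known for the optimization-induced ensembles introduced by P\'erez Castillo \cite{PC}. There a tensor selects a configuration through a Gibbs measure and is then contracted along it, so the law of the entries involves the partition function of a spin glass. The underlying model is the dense maximum-average subtensor problem, whose predicted phase diagram contains replica-symmetric, one-step and fully broken phases \cite{Erba1,Erba2}. Reference \cite{PC} finds a semicircular density for one induced matrix in all these phases, and an overlap-dependent density for the difference of two. It leaves open what the selection does to isolated eigenvalues and to the spectral edges.

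The semicircle says little about this question. Changing the density of states of an $N\times N$ Gaussian matrix has probability $e^{-cN^2}$, so no rule for choosing among $e^{O(N)}$ configurations can achieve it. Creating an outlier has probability $e^{-cN}$, and moving an edge on the Tracy--Widom scale has probability of order one. At these scales the selection has more than enough entropy to destroy universality, and the answer must depend on how the Gibbs measure makes its choice.

Earlier work addresses neighboring problems. For contractions along a direction independent of the tensor, the limiting density and the outliers are known \cite{GCC,AGV,MPT,MT}. For spherical spin glasses, Subag controls the macroscopic spectrum of the Hessian uniformly \cite{Subag}, and Sellke excludes upper outliers at approximate ground states of even models \cite{Sellke}. Dembo and Subag describe the disorder seen from a spherical Gibbs sample by Gaussian conditioning, at high temperature or for generic models with finitely many steps of breaking \cite{DS}. Numerical work on Boltzmann-generated matrices reports deformed densities with little effect on local statistics \cite{OSM}. We know of no earlier proof of local universality for a matrix selected by a discrete Gibbs measure in a glassy phase.

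Our main result is that for tensors of order at least three, at any fixed positive temperature, the local statistics in the bulk and at the edges of the centered matrix are those of the Gaussian orthogonal ensemble (GOE). They remain so after conditioning on the overlaps with other replicas, on any event of nonvanishing probability. These statistics therefore carry no signature of replica symmetry breaking. The proof uses neither the Parisi formula nor a perturbation of the Hamiltonian.

The mechanism involves two replicas. Resample a small fraction of a Gibbs configuration $\sigma$ to obtain $\sigma'$, and put $d=\sigma-\sigma'$. Then $d\cdot\sigma$ is of order $N$, while $d\cdot\tau$ is of order $\sqrt N$ for any further replica $\tau$. Now add to the Hamiltonian a cubic term $(d\cdot\tau)\,\tau^{\sf T}B\tau$. The matrix induced at $\sigma$ moves essentially by a multiple of $B$, but the partition function hardly changes. The component of the disorder along these terms is thus nearly a free Gaussian, and it randomizes every entry of the matrix.

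To state the results, fix $p\ge2$ and $m\in(0,1)$, and let $n=\lfloor mN\rfloor$. Configurations are $n$-subsets of $[N]$, identified with their indicator vectors. Let $J=(J_S)$ be independent standard Gaussians indexed by the $p$-subsets of $[N]$, put $\chi_\sigma(S)=\one_{S\subset\sigma}$, and define
\begin{equation}
H(\sigma)=c_N\,J\cdot\chi_\sigma\,,\qquad c_N=\sqrt{p!/N^{p-1}}\,.
\end{equation}
Given $J$, sample $\sigma$ with probability $w_\sigma=e^{\beta H(\sigma)}/Z$. For $\beta=\infty$, let $\sigma$ be the maximizer of $H$. Probabilities refer to both disorder and sampling, and replicas are independent samples given $J$. For distinct $i,j\in\sigma$ set
\begin{equation}
(LJ)_{ij}=\sum_{\{i,j\}\subset S\subset\sigma}J_S\,,
\end{equation}
with zero diagonal. The active block of the matrix of Ref.~\cite{PC} is $M=c_NLJ$. We normalize it as
\begin{equation}
X=\nu LJ\,,\qquad \nu^{-2}=n\binom{n-4}{p-2}\,,
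\end{equation}
so that $X=(1+O(1/N))M/\sqrt{p(p-1)m^{p-1}}$.

Let $e=\one/\sqrt n$ and $P=I-ee^{\sf T}$. We write $B^\circ$ for $PBP$ acting on $e^\perp$, which is $B$ with its row and column means removed. Eigenvalues $\lambda_j$ are in decreasing order. Let $W$ be symmetric with zero diagonal and independent $\mathcal N(0,1/n)$ entries above it, and let $D$ be an independent diagonal matrix with independent $\mathcal N(0,2/n)$ entries. Then $G=W+D$ is a GOE matrix. We say that $B$ has a \emph{GOE edge} if, for each fixed $k$, the vector $n^{2/3}(\lambda_j(B)-2)_{j\le k}$ has the same limit law as for $G$. In particular $\lambda_1(B)$ is then Tracy--Widom. With $\rho(E)=\sqrt{4-E^2}/2\pi$, the unfolded spectrum is
\begin{equation}
\Xi_E(B)=\sum_j\delta_{n\rho(E)(\lambda_j(B)-E)}\,,
\end{equation}
and its limit for $G$ is the point process ${\rm Sine}_1$.

\emph{Theorem 1.} Fix $p\ge3$, $m\in(0,1)$ and $\beta\in[0,\infty)$.

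(a) Both $X^\circ$ and $-X^\circ$ have GOE edges.

(b) If $E_n\to E\in(-2,2)$, then $\Xi_{E_n}(X)$ converges in law to ${\rm Sine}_1$. For every $\epsilon>0$, with probability tending to one, all unit eigenvectors of $X$ with eigenvalues in $[-2+\epsilon,2-\epsilon]$ have entries bounded by $n^{-1/2+\epsilon}$.

(c) If $\PP(\lambda_1(X)>2+c)\to1$ for some $c>0$, then $\lambda_{j+1}(X)=\lambda_j(X^\circ)+o_\PP(n^{-2/3})$ for each fixed $j$, and likewise for $-X$. If $p=3$ and $\beta>0$, then $-X$ itself has a GOE edge.

These limits persist under conditioning on any event that is determined by $\sigma$ and a fixed number of further replicas and has probability bounded away from zero.

For $p=3$, the case simulated in Ref.~\cite{PC}, the smallest eigenvalue of the uncentered matrix is thus Tracy--Widom for all $0<m<1$ and $0<\beta<\infty$. Centering cannot be omitted from (a) in general, since for $p\ge4$ the row sums produce outliers already at $\beta=0$ \cite{MPT}. Theorem 1 rests on the following structural statement.

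\emph{Theorem 2.} Fix $p\ge3$, $m\in(0,1)$, $\beta\in[0,\infty)$ and $l\ge0$, and let $\bm\tau=(\tau^1,\dots,\tau^l)$ be further replicas. There are $s_0,C>0$ such that for every $s\in(0,s_0]$ one can construct a random symmetric matrix $A$ with
\begin{equation}
d_{\rm TV}\big((\sigma,\bm\tau,X),(\sigma,\bm\tau,A+\sqrt s\,W)\big)\le C\sqrt s+\frac CN\,,
\label{eq:tv}
\end{equation}
where $W$ is independent of $(\sigma,\bm\tau,A)$.

Weaker conclusions hold for submatrices and for the exact optimizer.

\emph{Theorem 3.} Fix $p\ge2$ and $m\in(0,1)$, and let $\beta\in[0,\infty]$ depend arbitrarily on $N$. Then
\begin{equation}
\EE\,(\|X^\circ\|-2)_+\le C_{p,m}\,n^{-2/3}\,,
\label{eq:confine}
\end{equation}
so that, by interlacing, $X$ has at most one outlier on each side. If $E$ is independent of $X$ and uniform on a fixed nondegenerate compact interval in $(-2,2)$, then $\Xi_E(X)$ converges in law to ${\rm Sine}_1$.

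In the proofs $N$ is large, and $c,C$ are positive constants that depend only on the fixed parameters. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. A symmetric matrix with zero diagonal is also regarded as a vector indexed by pairs, with Euclidean norm $|B|=\|B\|_F/\sqrt2$. The letter $\zeta$ denotes a standard Gaussian vector of the appropriate dimension.

We write $Y\cx Y'$ if $\EE F(Y)\le\EE F(Y')$ for all convex $F$. This order survives affine maps and the addition of an independent vector, and it holds between centered Gaussians with ordered covariances. If $J$ has a log-concave density relative to a Gaussian law with identity covariance, the inequalities of Harg\'e \cite{Harge} and of Brascamp and Lieb \cite{BL} give
\begin{equation}
J-\EE J\cx\zeta\,,\qquad \Var F(J)\le\EE|\nabla F(J)|^2\,.
\label{eq:harge}
\end{equation}
Applying the order to exponentials transfers Gaussian upper tails: if $F$ is convex and $\ell$-Lipschitz, then $F(J-\EE J)$ exceeds $\EE F(\zeta)+t$ with probability at most $e^{-t^2/2\ell^2}$. Since $\log Z$ is convex in $J$, all this applies to the law of $J$ given $\sigma$, whose density is proportional to $w_\sigma$.

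We first record what this comparison says about $X$ for $p\ge2$ and finite $\beta$. Let $\cV$ be the space of zero-diagonal symmetric matrices with zero row sums. Its orthogonal complement $\cR$ consists of the matrices $(a_i+a_j)_{i\ne j}$, whose squared norm is $(n-2)|a|^2+(a\cdot\one)^2$ and whose trace norm is at most $4\sqrt n|a|$. The projection of any $B$ on $\cR$ therefore satisfies
\begin{equation}
|B_\cR|\le\frac{|B\one|}{\sqrt{n-2}}\,,\qquad \|B_\cR\|_*\le C|B_\cR|\,.
\label{eq:rows}
\end{equation}
Put $n_u=\binom{n-u}{p-u}$, with $n_u=0$ for $u>p$. The entry of $LL^*$ at two pairs $\gamma,\gamma'$ is $n_{|\gamma\cup\gamma'|}$. Hence $LL^*$ acts on $\cV$ as $n_2-2n_3+n_4=\binom{n-4}{p-2}$. On $\cR$ it acts as $(p-1)\binom{n-3}{p-2}$ when $a\cdot\one=0$, and as $\binom p2n_2$ on constants. The corresponding eigenvalues of $n\nu^2LL^*$ are $1$, $p-1+O(1/n)$ and $\binom p2+O(1/n)$.

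For $0\le s\le1/2$, let $Y_s$ be the centered Gaussian matrix with covariance $\nu^2LL^*-(s/n)I$. Define $B^{(\alpha)}=PBP+\alpha(PBee^{\sf T}+ee^{\sf T}BP)$. For fixed $\alpha$ with $\alpha^2(p-1)<1$,
\begin{equation}
Y_s^\circ\cx\sqrt{1-s}\,G^\circ\,,\qquad Y_0^{(\alpha)}\cx G\,.
\label{eq:dom}
\end{equation}
To check this, take a symmetric test matrix $T$. Let $T'$ and $h$ be the off-diagonal part and the diagonal of $PTP$, and put $t=PTe$. Then
\begin{equation*}
\Tr TY_s^{(\alpha)}=2T'_\cV\cdot Y_s+2T'_\cR\cdot Y_s+2\alpha\,t^{\sf T}Y_se\,.
\end{equation*}
The first term is independent of the others and has variance at most $4(1-s)|T'|^2/n$. The second has variance $O(|h|^2/n^2)$, by Eq.~\eqref{eq:rows} and $T'\one=-h$. The third has variance $4\alpha^2(p-1+o(1))|t|^2/n$. On the other hand, $\Var\Tr TG\ge(4|T'|^2+2|h|^2+4|t|^2)/n$. Both covariance inequalities follow, the first by taking $\alpha=0$ and the second by absorbing the cross term with Young's inequality.

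By permutation symmetry, $\EE[X\mid\sigma]=\bar x(\one\one^{\sf T}-I)$, where $\bar x$ is comparable to $N^{-2}\EE H(\sigma)$. Gaussian integration by parts gives $\EE H(\sigma)=\beta c_N^2\EE[\binom np-\binom{|\sigma\cap\tau|}p]$ for a second replica $\tau$. Thus, with constants independent of $\beta$,
\begin{equation}
c\beta\,\EE|\sigma\setminus\tau|\le\EE H(\sigma)\le\EE\max H\le CN\,.
\label{eq:energy}
\end{equation}
In particular $\bar x=O(1/n)$, and Eqs.~\eqref{eq:harge} and \eqref{eq:dom} yield
\begin{equation}
X^\circ+\bar xI\cx G^\circ\,,\qquad X^{(\alpha)}+\bar xP\cx G\,.
\label{eq:domX}
\end{equation}

We also need to know that small deterministic perturbations create no outliers. If $\|B\|_F\le1/2$, the Sudakov--Fernique inequality gives
\begin{align*}
\EE\lambda_1(G+B)&\le\EE\sup_{|u|=1}\big(2n^{-1/2}\zeta\cdot u+u^{\sf T}Bu\big)\\
&\le1+n^{-1}\Tr(I-B)^{-1}\le2+n^{-1/2}\,.
\end{align*}
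The function $\lambda_1$ is convex and $\sqrt{2/n}$-Lipschitz in the standard Gaussians that generate $G$. So for $Y\cx G^\circ$ and $\|B\|_F\le1/2$,
\begin{equation}
\PP\big(\lambda_1(\pm Y+B^\circ)>2+n^{-2/5}\big)\le e^{-cn^{1/5}}\,.
\label{eq:tail}
\end{equation}

We now prove Theorem 2, beginning with the construction of $\sigma'$. Fix a small $\delta>0$ and let $K=\lfloor\delta N\rfloor$. A \emph{cube} $Q$ is specified by a core of $n-K$ indices and $K$ disjoint pairs of indices outside the core. Its vertices are the $2^K$ configurations made of the core and one index from each pair. Given $\sigma$, choose $Q$ uniformly among the cubes having $\sigma$ as a vertex. The number of such cubes does not depend on $\sigma$, so the law of $\sigma$ given $(J,Q)$ is the restricted Gibbs measure $e^{\beta H}/Z_Q$ on $Q$. Let $\sigma'$ be another independent sample from this measure, and put $d=\sigma-\sigma'$. We claim that, for small enough $\delta$,
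\begin{equation}
\EE(d\cdot\tau)^2\le CN\,,\qquad\PP(|\sigma\setminus\sigma'|<cN)\le C/N\,,
\label{eq:sibling}
\end{equation}
for every random configuration $\tau$ that is independent of $(\sigma,\sigma')$ given $(J,Q)$.

The reason is that the cube is a high-temperature system, whatever the value of $\beta$. In coordinates $x\in\{\pm1\}^K$ on $Q$, the Hamiltonian is a multilinear polynomial. For $r=1,2$, let $\Gamma_r(J)$ be the maximum of $|(u\cdot\nabla)^rH(x)|$ over vertices $x$ and unit vectors $u$. Each such derivative is a linear form in $J$ of squared norm at most $Cc_N^2N^{p-r}\le CN^{1-r}$, because $J_S$ contributes only to derivatives in the at most $p$ pairs that meet $S$. A net of $18^K$ points $(x,u)$ gives $\EE\Gamma_r(\zeta)\le C(KN^{1-r})^{1/2}$. Given $(\sigma,Q)$, integration by parts identifies the mean of $J$ with that of $\nabla\log w_\sigma$. Its entries are thus bounded by $\beta c_N$, and $\Gamma_r(\EE J)\le CK^{r/2}N^{1-r}$. The seminorms $\Gamma_r$ are convex, so with probability at least $1-2e^{-K}$,
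\begin{equation}
\Gamma_1(J)\le C\sqrt K\,,\qquad\Gamma_2(J)\le C\sqrt\delta\,,
\label{eq:weak}
\end{equation}
where $C$ does not depend on $\delta$.

Anari, Jain, Koehler, Pham and Vuong \cite[Theorem 2]{AJKPV} proved the following. If the Hessian of a multilinear log-density on $\{\pm1\}^K$ has norm below a universal constant at every vertex, then the variance of any function is at most $C$ times the sum of its mean single-site conditional variances. For small $\delta$ this applies on the event \eqref{eq:weak}, which depends only on $(J,Q)$. It gives $\Var_Q(\sigma\cdot a)\le C|a|^2$ for all $a$, and hence the first part of Eq.~\eqref{eq:sibling}. For the second, the bound on $\Gamma_1$ shows that at each vertex at least half of the fields $\partial_kH$ are bounded by a constant. The conditional variance of $x_k$ is $\cosh^{-2}(\beta\partial_kH)$. So, given $(J,Q)$, the mean of $|\sigma\setminus\sigma'|$ is $\frac12\sum_k\Var_Qx_k\ge cK$. Its variance is at most $CK$ by the same inequality applied to each of the two samples, and Chebyshev's inequality proves the claim.

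Next we construct the directions in disorder space that the partition function does not see. Call $\omega=(\sigma,\sigma',Q)$ \emph{good} if $|\sigma\setminus\sigma'|\ge cN$, and fix a good $\omega$. Write $d(S)=\sum_{i\in S}d_i$. For $B$ indexed by the pairs $\gamma\subset\sigma$, define a tensor by
\begin{equation}
(\Psi B)_S=\sum_{\gamma\subset S\cap\sigma}B_\gamma\,d(S\setminus\gamma)\,.
\end{equation}
Cauchy--Schwarz gives $\|\Psi\|,\|L\|\le CN^{(p-2)/2}$. For any configuration $\tau$,
\begin{equation}
(\Psi^*\chi_\tau)_\gamma=n_3\,\one_{\gamma\subset\tau}\,\big(d\cdot\tau-d(\gamma)\big)\,,
\label{eq:adjoint}
\end{equation}
which exhibits the small factor $d\cdot\tau$. In contrast, these directions move the induced matrix at full strength:
\begin{equation}
|L\Psi B|\ge cN^{p-2}|B|\quad\text{for all }B\,.
\label{eq:onto}
\end{equation}

To prove Eq.~\eqref{eq:onto}, note that $d\ge0$ on $\sigma$ and $d(\sigma)\ge cN$. The entry of $L\Psi$ at $(\gamma',\gamma)$, with $u=|\gamma\cup\gamma'|$, is
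\begin{equation*}
n_u\,d(\gamma'\setminus\gamma)+n_{u+1}\,d(\sigma)-n_{u+1}\,d(\gamma\cup\gamma')\,.
\end{equation*}
The last term has absolute row and column sums $O(N^{p-3})$, and so contributes an operator of that norm. Put
\begin{gather*}
\ell=n_3d(\sigma)\,,\qquad\phi_j=n_3d_j+n_4d(\sigma)\,,\\
\Phi_{ij}=n_4(d_i+d_j)+n_5d(\sigma)\,.
\end{gather*}
Here $\ell\ge cN^{p-2}$, which is where $p\ge3$ is used. The numbers $\phi_j=O(N^{p-3})$ and $\Phi_{ij}=O(N^{p-4})$ are nonnegative. With $y=B\one$ and $\kappa=\sum_\gamma B_\gamma$, the first two terms contribute
\begin{multline*}
\ell B_{ij}+\phi_j(y_i-B_{ij})+\phi_i(y_j-B_{ij})\\
+\Phi_{ij}(\kappa-y_i-y_j+B_{ij})
\end{multline*}
to $(L\Psi B)_{ij}$. Since $|y|\le C\sqrt N|B|$ and $|\kappa|\le N|B|$, the matrix $L\Psi B$ differs from
\begin{equation*}
Y=\ell B+\phi y^{\sf T}+y\phi^{\sf T}+\kappa\Phi
\end{equation*}
by $O(N^{p-5/2})|B|$ in Frobenius norm, diagonal included. Now
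\begin{align*}
\one^{\sf T}Y\one&=\kappa\,(2\ell+4\phi\cdot\one+\one^{\sf T}\Phi\one)\,,\\
Y\one&=(\ell+\phi\cdot\one)\,y+\kappa\,(2\phi+\Phi\one)\,.
\end{align*}
By positivity, the first identity gives $\ell|\kappa|\le N\|Y\|_F$. The second then gives $\ell|y|\le C\sqrt N\|Y\|_F$. Inserting both in the definition of $Y$ yields $\ell|B|\le C\|Y\|_F$, and Eq.~\eqref{eq:onto} follows.

All singular values of $\Psi$ are therefore of order $N^{(p-2)/2}$. The orthogonal projection $\Pi$ on its range thus lies between two constant multiples of $N^{2-p}\Psi\Psi^*$. As $L\Psi$ is a square matrix, Eqs.~\eqref{eq:onto} and \eqref{eq:adjoint} give
\begin{equation}
\nu^2L\Pi L^*\ge\frac{c_0}nI\,,\qquad c_N|\Pi\chi_\tau|\le C\,\frac{|d\cdot\tau|+2}{\sqrt N}\,.
\label{eq:key}
\end{equation}

We can now refresh the disorder along $\Pi$. Let $\PP_0$ be the Gaussian law with identity covariance and mean $\mu=\beta c_N(\chi_\sigma+\chi_{\sigma'})$. Given $(\omega,\bm\tau)$, the density of $J$ relative to $\PP_0$ is $f\propto(ZZ_Q)^{-1}\prod_aw_{\tau^a}$. Writing $\langle\cdot\rangle$ and $\langle\cdot\rangle_Q$ for the full and restricted Gibbs averages,
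\begin{equation*}
\nabla\log f=\beta c_N\Big(\sum_a\chi_{\tau^a}-(l+1)\langle\chi_\tau\rangle-\langle\chi_\tau\rangle_Q\Big)\,.
\end{equation*}
Every configuration on the right is covered by Eq.~\eqref{eq:sibling}. Hence Eq.~\eqref{eq:key} implies
\begin{equation}
\EE\big[\one_{\omega\ {\rm good}}\,|\Pi\nabla\log f|\big]\le C\,,
\label{eq:score}
\end{equation}
although $\Pi$ has rank $\binom n2$. For an independent $\zeta$, define
\begin{equation}
J^\theta=J+(\cos\theta-1)\Pi(J-\mu)+\sin\theta\,\Pi\zeta\,.
\label{eq:rotate}
\end{equation}
We use the rotation argument of Maurey and Pisier \cite{Pisier}; see also Ref.~\cite{Ledoux}. Under $\PP_0$ the pair $(J,J^\theta)$ is exchangeable, and $\partial_\theta J^\theta$ is a standard Gaussian in the range of $\Pi$, independent of $J^\theta$. If $J$ has density $f$, then $J^\theta$ has density $\EE_\zeta f(J^\theta)$. Their total variation distance is thus at most
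\begin{equation*}
\EE_0|f(J^\theta)-f(J)|\le\theta\,\EE_0\big[f\,|\Pi\nabla\log f|\big]\,.
\end{equation*}
By Eq.~\eqref{eq:score}, this averages to at most $C\theta$ over $\bm\tau$ and good $\omega$.

Choose $\theta\in(0,\pi/2)$ with $s=c_0\sin^2\theta$. By Eq.~\eqref{eq:key}, the Gaussian matrix $\nu\sin\theta\,L\Pi\zeta$ has the law of $\sqrt s\,W+W'$, where $W'$ is a centered Gaussian given $\omega$ and $W$ is independent of everything else. Set
\begin{equation}
A=\nu L\big[J+(\cos\theta-1)\Pi(J-\mu)\big]+W'
\label{eq:A}
\end{equation}
for good $\omega$, and $A=0$ otherwise. For good $\omega$, the matrix $\nu LJ^\theta$ has the conditional law of $A+\sqrt s\,W$. The remaining $\omega$ have probability at most $C/N$. This proves Theorem 2.

To deduce Theorem 1 we need the spectrum of $A$. Fix $s$. Call a deterministic sequence of symmetric matrices $A$ \emph{regular} if $\|A\|\le n$, $\|A^\circ\|\to2\sqrt{1-s}$, and the empirical spectral law of $A^\circ$ tends to the semicircle law of variance $1-s$. Call it \emph{strongly regular} if, in addition, the Stieltjes transforms of these two laws differ by $O(n^{-3/4})$, locally uniformly outside the limiting support. We show that, for small $\delta$ and $s$, the matrix \eqref{eq:A} lies with probability tending to one in sets whose sequences are all strongly regular.

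Condition only on a good $\omega$. The density of $J$ relative to $\PP_0$ is then proportional to $e^{-U}$, where $U=\log Z+\log Z_Q$ is convex. Its mean $\bar J=\mu-\EE\nabla U$ has entries bounded by $2\beta c_N$. So the entries of $\nu L\bar J$ are $O(1/n)$, uniformly in $\delta$, and by symmetry they are all equal inside the core. Subtracting this common value leaves only $O(\delta n^2)$ nonzero entries. The other term in $\bar A=\EE A$ has norm $O(\theta^2)$, because $\|\nu L\|\le Cn^{-1/2}$ and $|\bar J-\mu|\le C\sqrt N$. Choosing first $\delta$ and then $s$ small, we obtain
\begin{equation}
\|\bar A^\circ\|_F\le C(\sqrt\delta+\theta^2+n^{-1/2})\le\tfrac14\,,
\label{eq:mean}
\end{equation}
and also $|\Tr\bar A^\circ|=|e^{\sf T}\bar Ae|\le\|\bar A\|_F\le C$.

If $J$ had law $\PP_0$, so would $J^\theta$, and $A$ would have the covariance of $Y_s$. Equations \eqref{eq:harge} and \eqref{eq:dom} therefore give
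\begin{equation}
A-\bar A\cx Y_s\,,\qquad A^\circ-\bar A^\circ\cx\sqrt{1-s}\,G^\circ\,.
\label{eq:domA}
\end{equation}
The first relation implies $\EE\|A\|_F^2=O(n)$, and so $\|A\|\le n$ with probability tending to one. The second, with Eqs.~\eqref{eq:mean} and \eqref{eq:tail}, implies $\|A^\circ\|\le2\sqrt{1-s}+n^{-2/5}$ with probability tending to one.

For smooth compactly supported $\varphi$, both matrix functions $\frac12\|\varphi''\|_\infty\Tr B^2\pm\Tr\varphi(B)$ are convex. So the convex order also gives a two-sided bound:
\begin{multline}
\big|\EE\Tr\varphi(A^\circ)-\EE\Tr\varphi(\bar A^\circ+\sqrt{1-s}\,G^\circ)\big|\\
\le C_\varphi\big[(1-s)(n-1)-\EE\|A^\circ-\bar A^\circ\|_F^2\big]\,.
\label{eq:deficit}
\end{multline}
The bracket is bounded. Indeed, the Cram\'er--Rao inequality gives
\begin{equation*}
\operatorname{Cov}J\ge(I+\EE\nabla^2U)^{-1}\ge I-\EE\nabla^2U\,,
\end{equation*}
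and $\Tr\nabla^2U\le2\beta^2c_N^2\binom np\le CN$. The linear part of $J\mapsto A$ has norm $O(n^{-1/2})$. Hence $\EE\|A^\circ-\bar A^\circ\|_F^2\ge\EE\|Y_s^\circ\|_F^2-C$. The component of $Y_s^\circ$ in $\cV$, a space of dimension $n(n-3)/2$, already contributes $(1-s)(n-3)$.

Removing $\bar A^\circ$ from the second expectation in Eq.~\eqref{eq:deficit} costs $O(|\Tr\bar A^\circ|+\|\bar A^\circ\|_F^2)=O(1)$, by Taylor's formula and rotation invariance. For the GOE, the mean of a smooth linear statistic is $n$ times its semicircle integral up to $O(1)$ \cite{PS}. Finally $\Var\Tr\varphi(A^\circ)=O(1)$, by Eq.~\eqref{eq:harge} applied to $J$ and the Gaussians generating $W'$. Thus $n^{-1}\Tr\varphi(A^\circ)$ is within $O(1/n)$ of its limit in $L^2$. Apply this to smooth cutoffs of $(x-z)^{-1}$, for $z$ on a contour around the limiting support. Markov's inequality and Cauchy's formula then bound the difference of the Stieltjes transforms by $n^{-3/4}$ outside any fixed neighborhood of that support, with probability tending to one. Letting the neighborhood shrink slowly proves strong regularity.

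The results we shall quote concern a full GOE component, while $W$ has zero diagonal. One estimate removes this difference both at the edge and in the bulk. Let $Y$ be symmetric on $\mathbb R^n$ or on $e^\perp$ and independent of $D$, with $D$ compressed in the second case. For $z$ outside its spectrum, put $R=|Y-z|^{-1}$ and $\Delta=\sqrt t\,\|R^{1/2}DR^{1/2}\|$. The matrix Khintchine inequality $\EE\|\sum_i\zeta_iB_i\|\le(2\log(2n)\|\sum_iB_i^2\|)^{1/2}$ \cite{Tropp} gives
\begin{equation}
\EE_D\Delta\le C\Big(\frac{t\log n}n\,\|R\|\max_iR_{ii}\Big)^{1/2}\,.
\label{eq:khin}
\end{equation}
The matrix $Y+\sqrt tD$ lies between $Y-\Delta|Y-z|$ and $Y+\Delta|Y-z|$. When $\Delta\le1$ the functions $x\pm\Delta|x-z|$ are nondecreasing, so for all $j$,
\begin{equation}
|\lambda_j(Y+\sqrt tD)-\lambda_j(Y)|\le\Delta\,|\lambda_j(Y)-z|\,.
\label{eq:diag}
\end{equation}

For the edge we use the theorem of Lee and Schnelli \cite[Theorem 2.8, Remarks 2.9 and 2.10]{LS}. Let $B$ be deterministic, with empirical law $\mu_B$ and Stieltjes transform $g_B(z)=\int(\lambda-z)^{-1}d\mu_B$. They assume that $g_B$ converges at a polynomial rate away from a compact limiting support, and that
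\begin{equation}
s\int\frac{d\mu_B(\lambda)}{(\lambda-x)^2}\ge1+c
\label{eq:stable}
\end{equation}
on the convex hull of the support, both for $\mu_B$ and for its limit. The top $k$ eigenvalues of $B+\sqrt sG$ then have GOE fluctuations around $\min_{x>\lambda_1(B)}[x-sg_B(x)]$, on the scale fixed by the limiting density of $B+\sqrt sG$.

For regular $A$, condition \eqref{eq:stable} holds for $B=A^\circ$, because the corresponding semicircle integral diverges at every point of the closed support. The limiting density is $\rho$, and the limiting minimum is $2$, attained at $x=2-s>2\sqrt{1-s}$. Under strong regularity the centering is therefore $2+O(n^{-3/4})$. Since $G^\circ$ is a GOE matrix of size $n-1$ up to a factor $1+O(1/n)$, the matrix $(A+\sqrt sG)^\circ$ has a GOE edge, conditionally on $(\sigma,\bm\tau,A)$. By Theorem 2, its law is within $C\sqrt s+o(1)$ of that of $(X+\sqrt sD)^\circ$.

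To remove $D$, apply Eqs.~\eqref{eq:domX} and \eqref{eq:tail} with $B=\frac12u_iu_i^{\sf T}$, where $u_i$ is the $i$th column of $P$. With probability tending to one, $X^\circ+\frac12u_iu_i^{\sf T}\le2+2n^{-2/5}$ for all $i$. For $Y=X^\circ$ and $z=2+3n^{-2/5}$, this gives $\|R\|\le n^{2/5}$ and $R_{ii}\le2$. With $t=s$, Eq.~\eqref{eq:khin} yields $\Delta=O_\PP(n^{-3/10}\sqrt{\log n})$, so that $n^{-2/5}\Delta=o_\PP(n^{-2/3})$. By Eq.~\eqref{eq:diag}, each rescaled edge eigenvalue $x$ moves by only $o_\PP(1)(1+|x|)$. Letting $N\to\infty$ and then $s\to0$ proves Theorem 1(a) for $X^\circ$. The argument for $-X^\circ$ is identical.

For the bulk, let $A$ be regular and put $V_t=A+\sqrt{s-t}\,W$, for $t=0$ or $t=n^{-1/2}$. Consider $z$ with real part in a compact subset of $(-2,2)$ and $n^{-1+\epsilon}\le\operatorname{Im}z\le10$, where $\epsilon$ is small. Let $\mathcal G(z)$ be the resolvent of $PAP+\sqrt{s-t}\,W$. The local law of He, Knowles and Rosenthal \cite[Theorem 1.9, Remark 1.10]{HKR} allows a zero diagonal and applies under condition \eqref{eq:stable}. It states that for deterministic unit vectors $u,v$,
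\begin{equation*}
u^{\sf T}\mathcal Gv=u^{\sf T}\big(PAP-z-(s-t)g(z)\big)^{-1}v+o(1)\,,
\end{equation*}
except with probability smaller than any power of $1/n$. Here $g$ is the Stieltjes transform of the free convolution of $\mu_{PAP}$ with the semicircle law of variance $s-t$. Such transforms are equicontinuous up to the real axis \cite{Biane}, so $g$ converges uniformly to the transform of $\rho$. The matrix on the right is therefore bounded and has imaginary part at least $cI$.

Write $A-PAP=O\Theta O^{\sf T}$, where $O$ has at most two orthonormal columns and $\Theta$ is real, diagonal and invertible. The resolvent of $V_t$ is
\begin{equation*}
\mathcal G-\mathcal GO\,(\Theta^{-1}+O^{\sf T}\mathcal GO)^{-1}O^{\sf T}\mathcal G\,.
\end{equation*}
The middle factor is bounded, since its inverse has imaginary part at least $cI$. So this resolvent has bounded diagonal entries, and by interlacing its normalized trace is within $o(1)$ of the transform of $\rho$. A net makes both statements uniform in $z$. In particular, for each unit eigenvector basis $(v_j)$ of $V_0$, the sum of $v_j(i)^2$ over the eigenvalues in any bulk interval of length $n^{-1+\epsilon}$ is $O(n^{-1+\epsilon})$. This gives the eigenvector bound for $V_0$.

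Landon, Sosoe and Yau \cite[Theorem 2.2]{LSY} proved fixed-energy universality for $V+\sqrt tG$. We need the case $t=n^{-1/2}$, for which it suffices that $\|V\|\le n^C$ and that $c\le\operatorname{Im}g_V\le C$ near $E$ for $n^{-3/4}\le\operatorname{Im}z\le10$. The correlation functions, unfolded by the density of the free convolution, then converge to those of ${\rm Sine}_1$, and they determine that process. For $V=V_t$ these hypotheses were just verified, and the unfolding density tends to $\rho(E)$. For an independent $G$, the matrix $V_t+\sqrt tG$ has the law of $V_0+\sqrt tD$.

To remove $D$, take $Y=V_0$ and $z=E_n+i/n$. Then $\|R\|\le n$, and the bound on intervals gives $R_{ii}\le Cn^\epsilon$. So $\Delta\to0$ in probability, and Eq.~\eqref{eq:diag} shows that
\begin{equation}
\Xi_{E_n}(A+\sqrt s\,W)\to{\rm Sine}_1\quad\text{for regular }A\,.
\label{eq:bulk}
\end{equation}
Theorem 2 and the limit $s\to0$ now prove Theorem 1(b). In both (a) and (b) the limits were obtained conditionally on $(\sigma,\bm\tau,A)$. Conditioning on an event for $(\sigma,\bm\tau)$ only divides the error \eqref{eq:tv} by its probability, which gives the last sentence of the theorem for these parts. It will also hold for (c), whose additional steps are statements in probability.

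Part (c) follows because the convex bound is now known to be saturated. Write $X$ for either $X$ or $-X$, and put $\widetilde X=X^{(\alpha)}+aee^{\sf T}$, with $0<\alpha^2(p-1)<1$ and $0\le a<1$. Let
\begin{equation*}
\Lambda(B)=n^{2/3}\sum_{j\le k}(\lambda_j(B)-2)\,,\quad\psi(x)=\log(1+e^x)\,.
\end{equation*}
Then $\psi\circ\Lambda$ is convex. The top $k$ eigenvalues of $G+aee^{\sf T}$ are within $n^{-1+\epsilon}$ of those of $G$, except with probability smaller than any power of $1/n$ \cite[Theorem 2.7]{KY}. Also, all moments of $n^{2/3}(\|G\|-2)_+$ are bounded \cite{LR}. So Eq.~\eqref{eq:domX}, part (a) and Fatou's lemma give
\begin{align*}
\limsup\EE\psi(\Lambda(\widetilde X))&\le\lim\EE\psi(\Lambda(G))\\
&\le\liminf\EE\psi(\Lambda(X^\circ))\,.
\end{align*}
By interlacing, $\lambda_j(\widetilde X)\ge\lambda_j(X^\circ)$. As $\psi$ is strictly increasing and $\Lambda(X^\circ)$ is tight, we conclude that for each fixed $j$,
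\begin{equation}
\lambda_j(\widetilde X)=\lambda_j(X^\circ)+o_\PP(n^{-2/3})\,.
\label{eq:stick}
\end{equation}

Let $\lambda_j^\circ$ and $v_j$ be the eigenvalues and unit eigenvectors of $X^\circ$, and put $b_j=v_j^{\sf T}Xe$. Take $a=0$ and $k=j$. Testing the sum of the top $j$ eigenvalues of $\widetilde X$ on $v_1,\dots,v_{j-1}$ and on the best unit vector in the span of $v_j$ and $e$ gives
\begin{equation*}
\sqrt{(\lambda_j^\circ/2)^2+\alpha^2b_j^2}-\lambda_j^\circ/2\le\sum_{i\le j}\big(\lambda_i(\widetilde X)-\lambda_i^\circ\big)\,.
\end{equation*}
Hence $b_j^2=o_\PP(n^{-2/3})$. Suppose $\lambda_1(X)>2+c$, with unit eigenvector $y$. Since $(\lambda_1(X)-\lambda_i^\circ)\,y\cdot v_i=b_i\,y\cdot e$, each unit vector $v$ in the span of $v_1,\dots,v_j$ satisfies
\begin{equation*}
(\lambda_1(X)-\lambda_j^\circ)(v\cdot y)^2\le C\sum_{i\le j}b_i^2\,.
\end{equation*}
Its projection $\tilde v=v-(v\cdot y)y$ therefore obeys $\tilde v^{\sf T}(X-\lambda_j^\circ)\tilde v\ge-o_\PP(n^{-2/3})$, uniformly in $v$. These projections span a $j$-dimensional subspace of $y^\perp$, so $\lambda_{j+1}(X)\ge\lambda_j^\circ-o_\PP(n^{-2/3})$. Interlacing gives the reverse inequality.

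Now take $p=3$, $\beta>0$ and the negative sign. Conditioning reduces variance, so by Eq.~\eqref{eq:sibling},
\begin{equation*}
\EE|\sigma\setminus\tau|=\sum_i\EE\Var(\sigma_i\mid J)\ge\EE|\sigma\setminus\sigma'|\ge cN\,.
\end{equation*}
By Eqs.~\eqref{eq:energy} and \eqref{eq:harge}, the corner entry $x_0=e^{\sf T}Xe$ is then below a negative constant with probability tending to one. Choose $\alpha^2<1/2$ and $a<1$ so close to these values that $\alpha^2(z-x_0)\ge z-a$ for $z$ near $2$. Multiplying the $e$ row and column of $X-z$ by $\alpha$ preserves its inertia and produces a matrix below $\widetilde X-z$. Taking $z=\lambda_j(\widetilde X)$ gives $\lambda_j^\circ\le\lambda_j(X)\le\lambda_j(\widetilde X)$. With Eq.~\eqref{eq:stick}, this completes the proof of Theorem 1.

It remains to prove Theorem 3. The estimates below are uniform in finite $\beta$, and they extend to $\beta=\infty$ by taking the limit at fixed $N$. Equation \eqref{eq:confine} follows from Eq.~\eqref{eq:domX} and the GOE moment bound \cite{LR}. For a deterministic configuration, $\nu LJ$ can be coupled with $W$ so that only their $\cR$ components differ, and these have norm of order one. Its limiting density is thus $\rho$. Normalized Lipschitz linear statistics are $C/n$-Lipschitz in $J$, so Gaussian concentration and a union bound extend this limit to all configurations at once. Consequently $\cos\theta\,X$ is regular in probability, with $s=\sin^2\theta$.

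Let $\mathcal I$ be the energy interval, let $\varphi\ge0$ be smooth with compact support, and define the averaged Laplace functional
\begin{equation*}
F(B)=\frac1{|\mathcal I|}\int_{\mathcal I}\exp\Big(-\int\varphi\,d\Xi_E(B)\Big)\,dE\,.
\end{equation*}
Differentiating in one eigenvalue produces a factor $n$ and restricts $E$ to a set of length $O(1/n)$. So $F$ is Lipschitz for the trace norm, with a constant independent of $n$. By Eq.~\eqref{eq:bulk} and dominated convergence in $E$, it suffices to show that
\begin{equation}
\big|\EE F(X)-\EE F(\cos\theta\,X+\sin\theta\,W)\big|\le C\theta\,.
\label{eq:avg}
\end{equation}

Given $\sigma$, use the rotation \eqref{eq:rotate} with $\mu=0$ and with $\Pi$ the projection on $L^*\cV$. Then $L\Pi J=(LJ)_\cV$, and $\nu LJ^\theta$ has the law of
\begin{equation*}
X^\theta=X_\cR+\cos\theta\,X_\cV+\sin\theta\,W_\cV\,.
\end{equation*}
Gaussian integration by parts in $J$ and $\zeta$ cancels the second derivatives of $F$ and leaves
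\begin{equation*}
\partial_\theta\EE F(X^\theta)=-\sin\theta\;\EE\,dF_{X^\theta}\big[\nu(L\nabla\log w_\sigma)_\cV\big]\,.
\end{equation*}
Here $\nabla\log w_\sigma=\beta c_N(\chi_\sigma-\langle\chi_\tau\rangle)$, and $(L\chi_\tau)_{ij}$ is $\tau_i\tau_j$ times a factor $O(N^{p-2})$ that does not depend on $i,j$. Put $u=\one-\tau$ on $\sigma$. Then $\tau_i\tau_j=u_iu_j+(1-u_i-u_j)$, and the last term lies in $\cR$. By Eq.~\eqref{eq:rows},
\begin{equation*}
\|(L\chi_\tau)_\cV\|_*\le CN^{p-2}|u|^2=CN^{p-2}|\sigma\setminus\tau|\,.
\end{equation*}
The derivative is therefore at most $C\beta\,\EE|\sigma\setminus\tau|/N$ in absolute value, which is bounded uniformly in $\beta$ by Eq.~\eqref{eq:energy}. Finally, $X^\theta$ differs from $\cos\theta\,X+\sin\theta\,W$ by at most $C\theta(|X_\cR|+|W_\cR|)$ in trace norm. Both norms have bounded mean, by Eq.~\eqref{eq:harge}, $\bar x=O(1/n)$ and $\dim\cR=n$. This proves Eq.~\eqref{eq:avg} and Theorem 3.

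These results separate two roles of the Gibbs measure. Its organization into states shapes the matrix $A$, which we never had to identify, and it may affect quantities such as the position of an outlier. Its thermal fluctuations supply the independent matrix $W$, and this alone fixes the limiting local statistics. Because a small random subsystem is at high temperature in every phase, one argument covers the whole phase diagram at positive temperature.

The construction needs a cubic term and a positive temperature. We have not proved edge or fixed-energy universality for $p=2$ or at the ground state, where only Theorem 3 applies. Nor have we treated the edges of the uncentered matrix outside the cases of Theorem 1(c). The difference matrix of Ref.~\cite{PC} is a natural next case: its density depends on the overlap, so its local statistics may be a mixture of GOE processes whose intensities follow the overlap law.

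\begin{thebibliography}{99}
\bibitem{Mehta} M. L. Mehta, \emph{Random Matrices}, 3rd ed. (Elsevier, 2004).
\bibitem{TW} C. A. Tracy and H. Widom, Commun. Math. Phys. \textbf{177}, 727 (1996).
\bibitem{Johansson} K. Johansson, Commun. Math. Phys. \textbf{215}, 683 (2001).
\bibitem{EPRSY} L. Erd\H{o}s, S. P\'ech\'e, J. A. Ram\'irez, B. Schlein, and H.-T. Yau, Commun. Pure Appl. Math. \textbf{63}, 895 (2010).
\bibitem{ESY} L. Erd\H{o}s, B. Schlein, and H.-T. Yau, Invent. Math. \textbf{185}, 75 (2011).
\bibitem{EKS} L. Erd\H{o}s, T. Kr\"uger, and D. Schr\"oder, Forum Math. Sigma \textbf{7}, e8 (2019).
\bibitem{AEKS} J. Alt, L. Erd\H{o}s, T. Kr\"uger, and D. Schr\"oder, Ann. Probab. \textbf{48}, 963 (2020).
\bibitem{PC} I. P\'erez Castillo, arXiv:2607.10513.
\bibitem{Erba1} V. Erba, F. Krzakala, R. P\'erez Ortiz, and L. Zdeborov\'a, arXiv:2303.05237.
\bibitem{Erba2} V. Erba, N. M. Kupferschmid, R. P\'erez Ortiz, and L. Zdeborov\'a, arXiv:2506.15400.
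\bibitem{GCC} J. H. de M. Goulart, R. Couillet, and P. Comon, J. Mach. Learn. Res. \textbf{23}(264), 1 (2022).
\bibitem{AGV} B. Au and J. Garza-Vargas, arXiv:2110.01652.
\bibitem{MPT} S. S. Mukherjee, D. Pal, and H. Talukdar, arXiv:2409.03756.
\bibitem{MT} S. S. Mukherjee and H. Talukdar, arXiv:2505.10555.
\bibitem{Subag} E. Subag, arXiv:1812.04588.
\bibitem{Sellke} M. Sellke, arXiv:2409.15728.
\bibitem{DS} A. Dembo and E. Subag, arXiv:2409.19453.
\bibitem{OSM} Y. \"Onder, A. A. Saberi, and R. Moessner, arXiv:2603.03513.
\bibitem{Harge} G. Harg\'e, Probab. Theory Relat. Fields \textbf{130}, 415 (2004).
\bibitem{BL} H. J. Brascamp and E. H. Lieb, J. Funct. Anal. \textbf{22}, 366 (1976).
\bibitem{AJKPV} N. Anari, V. Jain, F. Koehler, H. T. Pham, and T.-D. Vuong, arXiv:2307.10466.
\bibitem{Pisier} G. Pisier, in \emph{Probability and Analysis}, Lecture Notes in Mathematics Vol. 1206 (Springer, 1986), p. 167.
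\bibitem{Ledoux} M. Ledoux, Bull. Sci. Math. \textbf{118}, 485 (1994).
\bibitem{PS} L. Pastur and M. Shcherbina, \emph{Eigenvalue Distribution of Large Random Matrices} (American Mathematical Society, 2011).
\bibitem{Tropp} J. A. Tropp, Found. Trends Mach. Learn. \textbf{8}, 1 (2015).
\bibitem{LS} J. O. Lee and K. Schnelli, Rev. Math. Phys. \textbf{27}, 1550018 (2015); arXiv:1407.8015.
\bibitem{HKR} Y. He, A. Knowles, and R. Rosenthal, Probab. Theory Relat. Fields \textbf{171}, 203 (2018); arXiv:1611.05364.
\bibitem{Biane} P. Biane, Indiana Univ. Math. J. \textbf{46}, 705 (1997).
\bibitem{LSY} B. Landon, P. Sosoe, and H.-T. Yau, Adv. Math. \textbf{346}, 1137 (2019).
\bibitem{KY} A. Knowles and J. Yin, Commun. Pure Appl. Math. \textbf{66}, 1663 (2013).
\bibitem{LR} M. Ledoux and B. Rider, Electron. J. Probab. \textbf{15}, 1319 (2010).
\end{thebibliography}

\end{document}
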